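# LEARNING A KALMAN FILTER FROM REPEATED TRIALS WHEN PRECISION REACTS TO THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In regression, known noise levels can serve as weights even when they depend on past observations. With a hidden state, this feedback creates bias. We determine its cost for $N$ repeated trials of an unknown, arbitrarily time-varying linear Gaussian system. The noise covariances are announced before each step and may react to the data, within a factor $\kappa$ of a schedule announced before the trial. A polynomial-time estimator has regret $\min\{N,\kappa\}$ against the Kalman filter that knows the system, up to a polynomial in the dimensions, the trial length and logarithmic factors. It needs no stability, observability or excitation condition, and its guarantee has no bias term. With unlimited computation, the dependence on $\kappa$ is logarithmic. Assuming that learning parity with noise is hard, no polynomial-time learner improves the exponent of $\kappa$, even with one sensor and a known feedback rule.

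## 1 INTRODUCTION

Noise levels often respond to what has been measured. A sensor raises its power after a surprising reading, or a disturbance grows after a large excursion. A Kalman filter handles this feedback exactly when the dynamics and the current covariances are known. Learning the dynamics is harder, because the weight given to a reading is correlated with the readings used to predict it.

Each trial follows

$$x_t=A_tx_{t-1}+w_t,\qquad z_t=H_tx_t+v_t,\qquad x_0=0,\qquad 1\le t\le T, \tag{1}$$

where $x_t$ is hidden, $A_t,H_t$ are unknown, and the noise covariances $Q_t,R_t$ are predictable from past observations.

The Dual-Arm Kalman Filter, or DAKF (Anonymous, 2026), uses precision weights to identify changing dynamics from filtered states. Its stochastic error is governed by the harmonic mean of the variances, which can be far below their arithmetic mean. However, its bound assumes precision-weighted excitation and contains a filtering bias that need not vanish. The transfer to tracking also assumes stability.

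We ask how much of the benefit of predictable precision an efficient learner can obtain without these conditions.

There are three contributions, all for repeated trials with Gaussian noise and exactly announced covariances. First, we construct a statistic whose filtering bias is quadratic in the earlier model error. Second, we turn it into a polynomial-time estimator with identification, prediction and tracking guarantees. Planned variation in precision has polylogarithmic cost, and variation by a factor $\kappa$ in response to the data costs one factor of $\kappa$. Third, assuming that learning parity with noise is hard, we prove that this factor is necessary for efficient learners, although it is statistically unnecessary.

## 2 Related Work

**Precision-weighted regression.** Self-normalized bounds allow predictable regressors and weights (Abbasi-Yadkori et al., 2011), and they underlie the DAKF analysis. They do not remove errors in the regressors. Compton & Schramm (2026) study efficient heteroskedastic regression with unknown variances. Here the variances are known, and the difficulty comes from the hidden state.

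**Learning Kalman filters.** Ghai et al. (2020), Tsiamis & Pappas (2023), Ye et al. (2026) and Pai & Zheng (2026) give polylogarithmic prediction regret for time-invariant systems under various assumptions. Their methods approximate the comparator by a fixed linear function of recent outputs. Our comparator has gains that depend on the realized covariances. Those papers treat a single trajectory, so our results do not contain theirs. We know of no earlier polynomial-time guarantee of polylogarithmic regret in our setting, even for $\kappa=2$.

**Covariance fitting and incomplete data.** Our statistic builds on innovation correlations (Mehra, 1970) and scoring for linear covariance models (Anderson, 1973). Anava et al. (2015) study autoregressive prediction with missing data, and Bhattacharyya et al. (2025) learn Gaussians under specified censoring rules. A predictable schedule is ignorable for likelihood inference in the sense of Rubin (1976), but this does not make the likelihood easy to optimize.

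**Borrowed techniques.** The division into a retained and an adaptive arm comes from DAKF. We use the shallow-cut ellipsoid method (Grötschel et al., 1988). Learning only up to the first uncertain step resembles the known-state method of Kearns & Singh (2002). The lower bound draws on parity encodings in hidden-state models (Mossel & Roch, 2006), stabilization by multiplicative noise (Khasminskii, 2012), and the conversion of noisy bits into Gaussian samples (Brennan et al., 2018).

## 3 Dual-Arm Covariance Identification

### 3.1 Setting and the lifted model

There are $N$ trials of Eq. (1), with $x_t\in\mathbb R^n$, $z_t\in\mathbb R^m$ and $T\ge2$. The matrices $A_t,H_t$ are the same in every trial. Their operator norms are at most a known $B\ge2$, and they are otherwise arbitrary. We omit the trial index when possible.

Before each trial, a *reference schedule* is announced, with $0\preceq Q_t^0\preceq BI$ and $B^{-1}I\preceq R_t^0\preceq BI$. Before step $t$, the actual covariances are announced. For a known $\kappa\ge1$, they satisfy

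$$Q_t^0\preceq Q_t\preceq\kappa Q_t^0,\qquad R_t^0\preceq R_t\preceq\kappa R_t^0. \tag{2}$$

Each announcement may be any measurable function of earlier observations and an independent seed. The learner need not know this function. Given all earlier variables, $w_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,R_t)$ are independent.

Let $\mathcal F_{t-1}$ be generated by the seed, the observations of earlier trials, and $z_{<t}$. The Kalman filter that knows the system gives the exact conditional law $p_t$ of $z_t$ (Chen et al., 1989). A learner announces a density $\widehat p_t$ and has regret

$$\mathcal R_N=\sum_{i=1}^N\sum_{t=1}^T\mathrm{KL}(p_{i,t}\,\|\,\widehat p_{i,t}).$$

Its expectation is the expected excess logarithmic loss. Running times ignore rounding and treat standard matrix factorizations and Gaussian sampling as polynomial-time operations.

Put $d=mT$ and stack the readings as $z=\sum_jG_jw_j+v\in\mathbb R^d$. Block $t$ of $G_j$ is $H_tA_t\cdots A_{j+1}$ for $t\ge j$, and zero for $t<j$. List the entries of its blocks $t\ge j$ in a vector $g_j$, and define

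$$X^*=\mathrm{diag}(g_1g_1^\top,\dots,g_Tg_T^\top).$$

Let $\mathcal X$ be the space of symmetric matrices with this block pattern. Its dimension satisfies $2\le D\le T(nd)^2$. For any fixed schedule, $\sum_jG_jQ_jG_j^\top$ is a linear function of $X^*$, which extends to $\mathcal X$.

The *hybrid schedule at step $s$* uses the actual covariances through time $s$ and the reference covariances afterward. It is known before $z_s$ arrives. Write $\mathcal L_s$ for its linear map, and set

$$\Sigma_s(X)=\mathcal L_s(X)+\mathrm{diag}(R_1,\dots,R_s,R^0_{s+1},\dots,R_T^0).$$

For $X\succeq0$, decomposing each block into rank-one terms gives

$$\mathcal L_s(X)\succeq0,\qquad \Sigma_1(X)\preceq\cdots\preceq\Sigma_T(X)\preceq\kappa\Sigma_s(X). \tag{3}$$

Also $\mathcal L_s(I)\preceq nT\kappa B\,I$. The maps are *causal*: for every $X\in\mathcal X$, the first $j$ block columns of $\mathcal L_s(X)$ and $\Sigma_s(X)$ are the same for all $s\ge j$.

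### 3.2 One-sided precision weighting

The retained arm holds a model $\bar X\succeq0$. It predicts $z_t$ by the Gaussian conditional law $\mathcal N(\widehat\mu_t,\widehat S_t)$ determined by $\Sigma_t(\bar X)$ and $z_{<t}$. It then estimates the signal $H_tx_t$ by

$$\widehat h_t=z_t-R_t\widehat S_t^{-1}(z_t-\widehat\mu_t).$$

With $X^*$ in place of $\bar X$, this formula gives the Kalman estimate $h_t=\mathbb E[H_tx_t\mid\mathcal F_t]$.

The adaptive arm uses products of readings. An unweighted product can have variance of order $\kappa^2$. Weighting both factors by their actual precisions makes the later weight depend on the earlier factor. We therefore use the actual precision for the earlier factor and the reference precision for the later one.

Let $\Sigma_s(\bar X)=C_sC_s^\top$ be the Cholesky factorization. Define

$$y^s=C_s^{-1}z,\qquad M_s(\Delta)=C_s^{-1}\mathcal L_s(\Delta)C_s^{-\top},$$

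$$Y_s=[y^s(y^s)^\top-I]_{\ge s,\,s},\qquad \Phi_s(\Delta)=[M_s(\Delta)]_{\ge s,\,s}. \tag{4}$$

The subscript selects block column $s$ from its diagonal block downward. The response $Y_s$ is available at the end of the trial. The design $\Phi_s$ is $\mathcal F_{s-1}$-measurable.

### 3.3 Acceptance, cuts, and synchronization

The retained model is the center of an ellipsoid

$$\mathcal E=\Big\{\bar X+\sum_{k=1}^Dc_kU_k:\ \|c\|\le1\Big\}.$$

A *cut* along a unit vector $\theta$ replaces $\mathcal E$ by the smallest ellipsoid containing its part with $\theta^\top c\le1/(2D)$. In the coordinates $c$, the new center is $-\theta/(2D+2)$. The semiaxis along $\theta$ is $(2D+1)/(2D+2)$, and the others are $\sqrt{(D^2-1/4)/(D^2-1)}$ (Grötschel et al., 1988, Chapter 3). Thus volume is multiplied by at most $e^{-1/(8D+8)}$, and the new ellipsoid lies in the twofold dilate of the old one.

Call $\mathcal E$ *centered* if $\bar X\pm U_k/(2D)\succeq0$ for every $k$. If one of these matrices has a negative direction $b$, cut along the unit vector proportional to $-(b^\top U_kb)_{k\le D}$. We call this a centering cut.

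Let $F_s$ be the matrix of the map $c\mapsto\Phi_s(\sum_kc_kU_k)$, and put $u_s=\|F_s\|_F$. Step $s$ is *accepted* if $\sum_{j<s}u_j^2\le\eta$. The first step is always accepted, and so is the step at which uncertainty first becomes large.

For confidence level $1-\delta$, the parameters are

$$r=mT^2B^{2T}+2D,\qquad \epsilon=\big(2nT\kappa B^2\sqrt{Nd}\big)^{-1},\qquad J=\lceil8D(D+1)\log(r/\epsilon)\rceil+1,$$

$$q=\Big\lceil\log\frac{N+TJ}{\delta}\Big\rceil,\qquad L=3(d+2q),\qquad \eta=\frac1{256TD^4L^2},\qquad W=\kappa\,(288\,TqD^4L)^2.$$

**Algorithm 1: Order of operations**

1. Start with the Frobenius ball of radius $r$ about zero. Set $V=0$ and $g=0$.
2. Before each trial, make centering cuts until $\mathcal E$ is centered.
3. Predict and filter throughout the trial with the center $\bar X$.
4. After the trial, add $F_s^\top F_s$ to $V$ and $F_s^\top\mathrm{vec}\,Y_s$ to $g$ for every accepted step.
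5. If $\operatorname{tr}V\ge W$, synchronize. Choose a top unit eigenvector $\theta$ of $V$ with $\theta^\top g\le0$, cut along it, and reset $V$ and $g$.
6. If the total number of cuts ever reaches $J$, stop updating and use $\bar X=0$.

An *epoch* consists of the trials between consecutive synchronizations.

## 4 Guarantees under Predictable Precision

### 4.1 Filtering bias is of second order

**Proposition 1 (Bias of the one-sided statistic).** *In the setting of Section 3.1, let $\bar X\succeq0$ be chosen before the trial. Put $\Delta=X^*-\bar X$, $\beta_s^2=\sum_{j<s}\|\Phi_j(\Delta)\|_F^2$ and $\Xi=z^\top\Sigma_T(X^*)^{-1}z$. Whenever $\beta_s^2\le1/8$,*

$$\big\|\mathbb E[Y_s\mid\mathcal F_{s-1}]-\Phi_s(\Delta)\big\|_F\le2\beta_s^2\max\{1,\Xi\}. \tag{5}$$

Only errors before step $s$ appear on the right. The current error $\Phi_s(\Delta)$ may be large, so no accurate initial model is needed. Because the bound is quadratic, the bias on accepted steps is small compared with the uncertainty being resolved.

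### 4.2 Identification, prediction, and tracking

Let $\rho_i=\|M_T(X^*-\bar X)\|_F$ in trial $i$. This is the relative error of the retained covariance model at the precisions that actually occurred.

**Theorem 1 (Efficient learning with feedback).** *In the setting of Section 3.1, there is a universal polynomial $\mathsf P$ in $n,m,T$ and $\log(B\kappa N/\delta)$ with the following property. Algorithm 1 takes time at most $\mathsf P$ per trial, and with probability at least $1-\delta$ each of*

$$\sum_i\min\{1,\rho_i^2\},\qquad \mathcal R_N,\qquad \sum_{i,t}\min\big\{1,\|R_{i,t}^{-1/2}(\widehat h_{i,t}-h_{i,t})\|^2\big\} \tag{6}$$

*is at most $\min\{N,\kappa\}\,\mathsf P$.*

The system may be explosive or unobservable. Reference schedules may differ between trials, and their range enters only through $\log B$. When $H_t=I$, the last sum compares state estimates. Appendix A gives the proof.

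**Corollary 1 (Changes between trials).** *Suppose that, in the same setting, the system is replaced at $K$ fixed but unknown trial boundaries. A polynomial-time learner that does not know $K$ has*

$$\mathbb E\mathcal R_N\le(K+1)\,\kappa\,\mathrm{poly}\big(n,m,T,\log(B\kappa N)\big).$$

### 4.3 The linear dependence is computational

**Proposition 2 (Unlimited computation).** *In the setting of Section 3.1, a finite Bayesian mixture has*

$$\mathbb E\mathcal R_N=O\big(Tn(n+m)\,[T\log B+\log(\kappa Nd)]\big).$$

This is a standard covering argument (Yang & Barron, 1999), included for comparison.

**Assumption LPN** (learning parity with noise; Blum et al., 1993). Let $s\in\mathbb F_2^k$ be uniform. A sample consists of a uniform $a\in\mathbb F_2^k$ and the label $(-1)^{\langle s,a\rangle}$, flipped with probability $1/4$. No randomized polynomial-time algorithm distinguishes independent such samples from uniformly labeled samples with advantage $1/4$ for all large $k$.

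Below, a polynomial-time learner may use any predictive densities that it can sample in polynomial time.

**Theorem 2 (Matching computational lower bound).** *Assume LPN. There is an integer $c$ such that the following holds whenever $\kappa$ and $N$ are fixed integer powers of $k$, both at least $k^{2c}$. For each large $k$, there is a family of systems in the setting of Section 3.1 with these properties:*

- *There is one known sensor, and $n,T,B\le k^c$.*
- *The process covariances are fixed, and the reference sensor variance is constant.*
- *One known polynomial-time rule chooses $R_t$ from the current trial's readings and independent coins.*

*For every polynomial-time learner and infinitely many $k$, some system in the family gives*

$$\Pr\big(\mathcal R_N>\min\{N,\kappa\}/k^c\big)\ge1/2. \tag{7}$$

Taking $N=\kappa$ to be a large power of $k$ excludes every high-probability bound of the form $\kappa^{1-\gamma}\mathrm{poly}(n,T,B,\log(\kappa N))$ with $\gamma>0$.

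The construction in Appendix B passes a correlation along a chain of secret signs. At each link, the rule adjusts precision until the weighted readings almost cancel. The remaining sum has size about $\kappa^{-1/2}$, so individual signs leak information at rate about $1/\kappa$. Their product remains visible as a noisy parity.

**Remark 1 (Harmonic and arithmetic variance).** In this family, most readings have variance $\kappa R^0$, and every trial has a reading of variance $R^0$. The ratio of arithmetic to harmonic mean variance is therefore between $\kappa/(2T)$ and $\kappa$. This ratio is the variance gain from weighting in DAKF's scalar regression example. For $N\ge\kappa$ it is also, up to polynomial factors in $k$ and logarithms, the factor separating efficient from unrestricted learners on this family.

## 5 Discussion and Limitations

Repeated trials matter to the proof: each one supplies a first step with no filtering bias. We do not settle the corresponding rate for one uninterrupted trajectory, which is the setting of DAKF. We also assume Gaussian noise and exact covariance announcements, so calibration of estimated variances is not addressed.

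The estimator identifies the observation law under the schedules encountered. It need not recover $A_t$, which may be unidentifiable. The polynomials in both theorems have large degree. The results determine the exponent of $\kappa$ under LPN, and we make no claim about practical performance.

## A Proofs of the Upper Bounds

### A.1 Comparing hybrid schedules

**Lemma 1.** *For $\bar X\succeq0$, $\Delta\in\mathcal X$ and $j\le s$,*

$$\|[M_s(\Delta)]_{\ge j,\,j}\|_F\le\|\Phi_j(\Delta)\|_F.$$

*Proof.* Block column $j$ of $C_s^{-\top}$ is supported on the first $j$ blocks. By causality, it is the same for all $s\ge j$. Its product with $\mathcal L_s(\Delta)$ is therefore a matrix $Z_j$ that does not depend on $s\ge j$.

Block column $j$ of $M_s(\Delta)$ is $C_s^{-1}Z_j$. Its squared norm is $\operatorname{tr}(Z_j^\top\Sigma_s(\bar X)^{-1}Z_j)$, which is nonincreasing in $s$ by Eq. (3). Its first $j-1$ blocks do not depend on $s$. Subtracting their squared norm proves the claim. ∎

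### A.2 Proof of Proposition 1

Write $w_j=Q_j^{1/2}\xi_j$ with standard Gaussian $\xi_j$. Given the seed and earlier trials, the joint density of $(\xi_{\le s},z_{\le s})$ is a product of Gaussian factors. All covariances in these factors are functions of $z_{<s}$. Conditioning on $z_{<s}$ freezes them. Hence, given $\mathcal F_{s-1}$, the noises through time $s$ have the conditional law they would have under a deterministic schedule equal to the realized one.

In particular, $\Xi$ is the sum of the squared normalized Kalman innovations. It has the $\chi^2_d$ law, so $\|\Xi\|_{L^q}\le d+2q$.

Noises after time $s$ are centered given all variables through time $s$. They enter $Y_s$ linearly, because block $s$ of $y^s$ depends only on $z_{\le s}$. Replacing them by independent reference noises therefore leaves $\mathbb E[Y_s\mid\mathcal F_{s-1}]$ unchanged.

After this replacement, $y^s$ has the law $\mathcal N(0,I+M)$ conditioned on its first $s-1$ blocks, where $M=M_s(\Delta)$. Denote those blocks by $a$ and the others by $b$. Set

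$$\Gamma=M_{ba}(I+M_{aa})^{-1/2},\qquad \zeta=(I+M_{aa})^{-1/2}y_a^s.$$

The conditional mean of $y_b^s$ is $\Gamma\zeta$, and its covariance is $I+M_{bb}-\Gamma\Gamma^\top$. Thus the bias in Eq. (5) is a block column of

$$\Gamma(\zeta\zeta^\top-I)\Gamma^\top. \tag{8}$$

Lemma 1 and symmetry give $\|M_{ba}\|_F^2\le\beta_s^2$ and $\|M_{aa}\|_F^2\le2\beta_s^2\le1/4$. Hence $\|\Gamma\|_F^2\le2\beta_s^2$. Finally, $\|\zeta\|^2$ is the sum of the first $s-1$ squared normalized innovations, so it is at most $\Xi$. This bounds Eq. (8) as claimed. ∎

### A.3 Proof of Theorem 1

**Centered ellipsoids.** Centering gives $\bar X\succeq0$ and $\pm U_k\preceq2D\bar X$. Thus $\|M_s(U_k)\|_2\le2D$ and $u_s^2\le4mD^3$.

Let $\omega_i$ be the sum of $u_s^2$ over the accepted steps of trial $i$. Then

$$\min\Big\{\eta,\sum_su_s^2\Big\}\le\omega_i\le\eta+4mD^3\le W. \tag{9}$$

Since $\operatorname{tr}V$ accumulates these quantities, their sum in any epoch is at most $2W$.

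If $X^*\in\mathcal E$, then $\|\Phi_s(X^*-\bar X)\|_F\le u_s$. Moreover, $X^*\preceq(1+2D^{3/2})\bar X$, so

$$\Sigma_T(X^*)\preceq3D^2\,\Sigma_T(\bar X). \tag{10}$$

By causality, block $s$ of $y^s$ equals block $s$ of $C_T^{-1}z$. Its squared norm is at most $3D^2\Xi$. By Eq. (3), the whole vector satisfies $\|y^s\|^2\le3\kappa D^2\Xi$. Consequently,

$$\|Y_s\|_F\le3D^2\sqrt\kappa\,\Xi+\sqrt m. \tag{11}$$

Only one factor of the product contributes $\sqrt\kappa$. This is the source of the linear rate.

**Concentration.** Fix an epoch number and a step $s$. Let $\mathbb I_i$ indicate that trial $i$ belongs to this epoch, that its ellipsoid contains $X^*$, and that step $s$ is accepted. This indicator and $F_{i,s}$ are $\mathcal F_{i,s-1}$-measurable. Therefore

$$\psi_i=\mathbb I_i\,F_{i,s}^\top\mathrm{vec}\big(Y_{i,s}-\mathbb E[Y_{i,s}\mid\mathcal F_{i,s-1}]\big)$$

is a martingale difference sequence in $i$.

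Put $Z_i=\mathbb I_i\|Y_{i,s}-\mathbb E[Y_{i,s}\mid\mathcal F_{i,s-1}]\|_F$. Equation (11) gives $\|Z_i\|_{L^q}\le8D^2\sqrt\kappa(d+2q)$. Since $N^{1/q}\le3$, we have $\|\max_iZ_i\|_{L^q}\le8D^2\sqrt\kappa L$. Also $\sum_i\|\psi_i\|^2\le2W\max_iZ_i^2$.

For Hilbert-valued martingale differences and $q\ge2$, Burkholder (1988) proves

$$\Big\|\sum_i\psi_i\Big\|_{L^q}\le(q-1)\Big\|\Big(\sum_i\|\psi_i\|^2\Big)^{1/2}\Big\|_{L^q}.$$

Here the right side is at most $12qD^2L\sqrt{\kappa W}$. There are at most $TJ$ such martingales. By Markov's inequality and a union bound, with probability at least $1-\delta$, every trial has $\Xi\le L$ and every martingale sum has norm at most $36qD^2L\sqrt{\kappa W}$. We work on this event.

**Validity of the cuts.** Define

$$\mathcal B=\{X^*+\epsilon I+Z:\ Z\in\mathcal X,\ \|Z\|_F\le\epsilon\}.$$

Its elements are positive semidefinite. We show by induction that $\mathcal E$ always contains $\mathcal B\cup\{X^*\}$. This holds initially because $\|X^*\|_F\le mT^2B^{2T}$.

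For a centering cut, put $a_k=b^\top U_kb$. The vector $a$ is nonzero because the $U_k$ span a space containing $I$. The failed test gives $b^\top\bar Xb<\|a\|/(2D)$. Any positive semidefinite point with coordinates $c$ therefore satisfies $-a^\top c\le\|a\|/(2D)$, and survives.

Now consider a synchronization. Let $c^*$ be the coordinates of $X^*$, and put $S=\operatorname{tr}V\ge W$. The difference $g-Vc^*$ is the sum of the $T$ martingale sums and a bias term. The martingale sums contribute at most

$$36TqD^2L\sqrt{\kappa W}=\frac W{8D^2}.$$

On an accepted step, $\beta_s^2\le\min\{\eta,\omega_i\}\le\sqrt{\eta\omega_i}$. By Proposition 1 and Cauchy–Schwarz, trial $i$ contributes bias at most

$$2L\sqrt{\eta\omega_i}\sum_{s\text{ accepted}}u_s\le2L\sqrt{T\eta}\,\omega_i=\frac{\omega_i}{8D^2}.$$

Thus $\|g-Vc^*\|\le S/(4D^2)$. The top eigenvalue $\lambda$ of $V$ is at least $S/D$, and $\theta^\top g\le0$. It follows that $\theta^\top c^*\le1/(4D)$.

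For $X\in\mathcal B$, we have $\|X-X^*\|_2\le2\epsilon$, and hence $\|M_s(X-X^*)\|_2\le2\epsilon nT\kappa B^2$. If $c^*+c'$ are the coordinates of $X$, then

$$\lambda(\theta^\top c')^2\le c'^\top Vc'\le Nd\,(2\epsilon nT\kappa B^2)^2=1.$$

So $|\theta^\top c'|\le\sqrt{D/W}\le1/(4D)$, and $X$ also survives. This completes the induction.

**Identification.** After $J$ cuts, the volume would be smaller than that of $\mathcal B$. The budget is therefore never exhausted, and there are at most $J$ epochs. Lemma 1 gives $\rho_i^2\le2\sum_su_s^2$. By Eq. (9),

$$\sum_i\min\{1,\rho_i^2\}\le\frac2\eta\sum_i\omega_i\le\frac{4JW}\eta. \tag{12}$$

The right side is $\kappa$ times a polynomial of the required form. The left side is also at most $N$.

**Prediction and tracking.** Fix a trial and put $y=C_T^{-1}z$. In these coordinates, the retained prediction of block $y_t$ is $\mathcal N(0,I)$. Write the true prediction as $\mathcal N(\nu_t,\Omega_t)$. Then

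$$2\,\mathrm{KL}(p_t\|\widehat p_t)=\operatorname{tr}\Omega_t-m-\log\det\Omega_t+\|\nu_t\|^2. \tag{13}$$

Suppose $\rho_i\le1/2$. The conditioning formulas in Appendix A.2 give $\Omega_t\succeq I/2$, $\|\Omega_t-I\|_F\le2\rho_i$ and $\|\nu_t\|^2\le2L\rho_i^2$. Thus Eq. (13) is $O(L\rho_i^2)$. Since $\widehat S_t\succeq R_t$ and $\|\Omega_t^{-1/2}(y_t-\nu_t)\|^2\le L$, we also have

$$\|R_t^{-1/2}(\widehat h_t-h_t)\|\le\|\Omega_t^{-1}(y_t-\nu_t)-y_t\|=O(\rho_i\sqrt L).$$

Suppose instead that $\rho_i>1/2$. The trial adds at most $T$ to the clipped tracking sum. Equation (10) gives $\Omega_t\preceq3D^2I$ and $\|\nu_t\|^2\le3D^2\Xi$. Summing Eq. (13), twice the trial's regret is at most

$$3D^2T(m+\Xi)+\log\frac{\det\Sigma_T(\bar X)}{\det\Sigma_T(X^*)}. \tag{14}$$

The dilation bound for cuts gives $\|\bar X\|_F\le3^Jr$. The logarithm is therefore at most $d\log(\kappa B^2(1+nT3^Jr))$, which is polynomially bounded.

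In both cases, each loss is at most a polynomial times $\min\{1,\rho_i^2\}$. Equation (12) finishes the proof. ∎

### A.4 Proof of Corollary 1

First consider one system. Even outside the good event, Eq. (14) holds with $3D^2$ replaced by $\kappa B^2(1+nTr)$, because $\Sigma_T(\bar X)\succeq I/B$. Hence $\|\mathcal R_N\|_{L^2}\le E$ for a known $E\ge2$ that does not depend on $\delta$, with $\log E$ polynomial in $n,m,T,\log(B\kappa N)$. Choose $\delta=E^{-2}$. By Cauchy–Schwarz, the bad event adds at most one to the expected regret.

Now start one copy of the algorithm at each trial, and mix over restart sequences as in Willems (1996). Give each boundary prior restart probability $1/N$. A forward recursion over the latest restart computes the mixture in polynomial time.

The true sequence has prior probability at least $N^{-K}/e$. Logarithmic loss therefore exceeds that of the correctly restarted copies by at most $K\log N+1$. Apply the expected bound to each segment, conditionally on its past. ∎

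### A.5 Proof of Proposition 2

Take an operator-norm $\varepsilon$-net for every $A_t,H_t$. The product net has at most $(3B/\varepsilon)^{Tn(n+m)}$ elements. One of them has response matrices $G_j'$ with $\|G_j-G_j'\|_F\le\sqrt d\,TB^T\varepsilon$.

Compare its observation law with the true law under the same scheduling rule. Revealing the process noises can only increase the divergence. The chain rule and the orthogonality of the $w_j$ then bound the divergence by

$$\tfrac12N\kappa B^2\sum_j\|G_j-G_j'\|_F^2.$$

This is at most one for a choice with $\log(1/\varepsilon)=O(T\log B+\log(\kappa Nd))$. The uniform mixture adds at most the logarithm of the net size. Its weights require only the Kalman likelihoods, so it need not know the rule. ∎

## B Proof of the Computational Lower Bound

Notation in this appendix is local. The expression $\mathrm{poly}(k)$ denotes polynomials that do not depend on $\kappa,N$ or $c$.

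### B.1 The system and its precision rule

Set $F=12k$, $M=k^{28}$, $\Lambda=k^{42}$ and $\Lambda'=\Lambda+1/F$. At time one, the process noise creates a vector $U$ of independent variables

$$U_0\sim\mathcal N(0,1),\qquad U_{j,w}\sim\mathcal N(0,\Lambda)\quad(1\le j\le k,\ 1\le w\le M).$$

There is no later process noise. The state consists of $U$ and one output coordinate, which the sensor reads. Each later transition keeps $U$ and writes a linear form in $U$ to the output.

These later times form $k(M+2k)+2$ rounds. For secret $s\in\mathbb F_2^k$, every round presents, in a fixed order, all coordinates of $U$ and all forms

$$U_{j,w}-(-1)^{s_jb}U_{j-1,w'},\qquad 1\le j\le k,\quad b\in\{0,1\},\quad 0\le w\le M,\quad 1\le w'\le M.$$

Here $U_{j,0}=0$ and $U_{0,w'}=U_0$. Thus $n,T,B\le\mathrm{poly}(k)$.

The reference variance is $1/F$. In each round, the rule may *query* one form by giving its time slot a precision, or inverse variance, in $[F/\kappa,F]$. Every other slot has precision $F/\kappa$, and the rule ignores its reading.

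Fix a small absolute constant $\lambda\in(0,1)$ and put $\tau=\lambda^{-1}\sqrt{F/\kappa}$.

**The routine Cancel$(f,S)$.** While $\tau<|S|\le1/(24k)$, query the form $f$ with precision $p=\lambda^2S^2$, obtain an answer $y$, and replace $S$ by $S+py$. Make at most $k$ queries. The routine succeeds if it ends with $|S|\le\tau$.

In each trial, draw a uniform $a\in\mathbb F_2^k$. Put $\sigma_j=(-1)^{s_ja_j}$, $\chi_j=\sigma_1\cdots\sigma_j$, $\chi=\chi_k$ and $V_0=U_0$. For $j=1,\dots,k$, perform the following *layer*:

1. Query each form $U_{j,w}-\sigma_jV_{j-1}$, $1\le w\le M$, with precision $F$. Call the answers $y_w$. Let $w_j$ minimize $|y_w|$, and set $V_j=U_{j,w_j}$.
2. Run Cancel$(V_j-\sigma_jV_{j-1},\ Fy_{w_j})$.
3. Run Cancel$(-\sigma_jV_{j-1},\ \sum_{w\ne w_j}y_w/\Lambda')$.

These queries use the slots with $b=a_j$, so the rule does not need the secret. If a call fails, the rule makes no more queries in that trial.

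Otherwise, query $U_0$ with precision one and call the answer $y_0$. If $1\le|y_0|\le2$, query $V_k$ with precision $1/k$ and call the answer $y_*$. A trial that makes this last query is *complete*.

### B.2 A constant fraction of trials complete

**Lemma 2.** *For large $k$, a trial is complete with probability at least $0.3$.*

*Proof.* First condition on $U$ and consider Cancel with $|f|\le3k$ and initial value $|S|\le k^{-5}$. A step multiplies $S$ by $1+\lambda^2Sf+\lambda\xi$, where $\xi$ is standard Gaussian and $|Sf|\le1/8$.

For an absolute constant $C$ and all real $x$,

$$|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3.$$

A step therefore multiplies the conditional expectation of $|S|^{1/2}$ by at most $\varrho=1-\lambda^2/16+O(\lambda^3)$. Choose $\lambda$ so that $\varrho<1$.

By the supermartingale maximal inequality, the probability of exceeding $1/(24k)$ is at most $5k^{-2}$. By Markov's inequality, the probability of remaining above $\tau$ after $k$ queries is at most $\varrho^k\tau^{-1/2}$. This is exponentially small because $\kappa$ is polynomial in $k$.

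Now suppose $|V_{j-1}|\le3k$. Given the earlier layers and their hidden variables, the answers in step 1 are independent $\mathcal N(-\sigma_jV_{j-1},\Lambda')$ variables. Each has probability $\Omega(k^{-27})$ of lying within $k^{-6}/12$ of zero. Except with exponentially small probability, the following all hold:

- The selected answer satisfies $|Fy_{w_j}|\le k^{-5}$.
- All $M$ measurement errors have magnitude at most one, so $|V_j-\sigma_jV_{j-1}|\le2$.
- The other answers satisfy $|\sum_{w\ne w_j}y_w|\le3kM+k\sqrt{M\Lambda'}+1\le k^{-5}\Lambda'$.

Both calls then meet the conditions above. Starting from $|U_0|\le k$, induction gives $|V_j|\le k+2j\le3k$. All layers therefore succeed with probability $1-O(1/k)$.

Finally, generate $y_0$ even if the rule does not request it. It has law $\mathcal N(0,2)$, so $\Pr(1\le|y_0|\le2)>0.32$. ∎

### B.3 Only the product of the signs is visible

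Fix $a$, and let $f_\sigma$ be the density of the sequence of query answers. Define a comparison density $f^\chi$ by running the rule with every $\sigma_j=1$ and multiplying $y_*$, if present, by $\chi$.

**Lemma 3.** *For sufficiently large $c$ and $k$:*

1. *The squared Hellinger distance between $f_\sigma$ and $f^\chi$ is at most $\mathrm{poly}(k)/\kappa$.*
2. *Under either law, given the earlier query answers in a complete trial, $\chi\,\mathrm{sign}(y_0)\,y_*$ is Gaussian with mean in $[1/5,2]$ and variance in $[k,k+1]$.*

*Proof.* Fix a sequence of answers in which $\ell$ layers were started. Each unselected $U_{j,w}$ in those layers occurs in one query. Integrating it out leaves a reading of $-\sigma_jV_{j-1}$ with precision $1/\Lambda'$.

Let $P_j$ be the total precision assigned to $V_j-\sigma_jV_{j-1}$. Let $P_j'$ be the resulting total precision for $-\sigma_jV_{j-1}$. The corresponding weighted sums of answers, $S_j$ and $S_j'$, are exactly the final running sums in the two calls to Cancel. If a call was not made, use its initial sum. We have

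$$P_j\ge F,\qquad P_j'\le k^{-14}+\frac1{576k}.$$

In the remaining Gaussian integral, use the coordinates $v_0=V_0$ and $v_j=\chi_jV_j$. This gives

$$f_\sigma=h\exp\big(\tfrac12b^\top\Omega^{-1}b\big),$$

where $h$ does not depend on $\sigma$ and is even in $y_*$, and

$$v^\top\Omega v=v_0^2+\sum_{j\le\ell}\Big[\frac{v_j^2}\Lambda+P_j(v_j-v_{j-1})^2+P_j'v_{j-1}^2\Big]+v_0^2+\frac{v_k^2}k,$$

$$b^\top v=\sum_{j\le\ell}\chi_j\big[S_j(v_j-v_{j-1})-S_j'v_{j-1}\big]+y_0v_0+\frac{\chi y_*v_k}k.$$

In each expression, the last two terms occur only if their queries were made. The density $f^\chi$ has the same representation, with every $\chi_j$ inside the sum replaced by one. Call its linear coefficient $b'$.

A successful layer contributes a vector of norm at most $3\tau$. If all layers succeed, then $\|b-b'\|\le6k\tau$. If layer $\ell$ fails, there are no final queries, and $\|b-\chi_\ell b'\|\le6k\tau$. Since $\Omega\succeq I/\Lambda$,

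$$|\log(f_\sigma/f^\chi)|\le6k\tau\|\Omega^{-1}b\|+18k^2\tau^2\Lambda.$$

The same inequality holds with $b'$ on the right.

Under $f_\sigma$, the vector $\Omega^{-1}b$ is the posterior mean of selected coordinates of $U$, up to signs. Its second moment is at most $\mathbb E\|U\|^2\le\mathrm{poly}(k)$. The same is true of $\Omega^{-1}b'$ under $f^\chi$. Integrating the inequality

$$(\sqrt f-\sqrt{f'})^2\le\tfrac14(f+f')\log^2(f/f')$$

proves the first claim.

For the second, form $\Omega$ and $b$ just before the last query. Then $\Omega$ is a path Laplacian with edge weights $P_j$, plus a nonnegative diagonal $(d_j)$. Here $d_0\ge2$ and $\sum_jd_j\le3$. The inverse of such a matrix is entrywise nonnegative. Let $\phi$ be its column indexed by zero. Summing the equations for $\phi$ gives

$$\sum_jd_j\phi_j=1,\qquad P_j(\phi_{j-1}-\phi_j)=\sum_{l\ge j}d_l\phi_l\in[0,1].$$

Thus $\phi$ is nonincreasing, $\phi_0\in[1/3,1/2]$, and $\phi_0-\phi_k\le k/F=1/12$. Hence $\phi_k\in[1/4,1/2]$.

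The posterior mean of $v_k$ differs from $\phi_ky_0$ by at most $3k\tau\Lambda$, which is $o(1)$ for large $c$. By Cauchy–Schwarz along the path, its variance is at most $1/d_0+\sum_j1/P_j\le1$. The last query adds noise of variance $k$, proving the claim. ∎

### B.4 Simulating a trial from a noisy parity

Given an LPN sample $(a,\widetilde\chi)$, use $a$ to select the slots. Generate all query answers before $y_*$ with every $\sigma_j=1$. Fill the other slots with independent $\mathcal N(0,\kappa/F)$ variables. The label has not yet been used.

In a complete trial, compute the conditional law $\mathcal N(\mu,\varsigma)$ of the last answer for the all-plus signs, where $\varsigma$ is its variance. Draw $y$ from this law and put $\vartheta=\tanh(\mu|y|/\varsigma)$. Output $|y|$ with probability

$$\tfrac12\big(1+\widetilde\chi\,\mathrm{clip}_{[-1,1]}(2\vartheta)\big),$$

and output $-|y|$ otherwise.

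Under $f^\chi$, the conditional probability of a positive sign given the magnitude is $(1+\chi\vartheta)/2$. Since $\mathbb E[\widetilde\chi\mid a,s]=\chi/2$, the simulation is exact whenever $|\vartheta|\le1/2$. By Lemma 3, this can fail only if $|y|>k/4$, which has probability $e^{-\Omega(k)}$.

It remains to account for the unqueried slots. Given $U$ and the query answers, removing a signal value $f$ from one such slot costs $Ff^2/(2\kappa)$ in KL divergence. The expected total is at most $\mathrm{poly}(k)/\kappa$.

For each secret, a simulated trial and a real trial therefore have squared Hellinger distance at most

$$\mathrm{poly}(k)/\kappa+e^{-\Omega(k)}. \tag{15}$$

### B.5 The distinguisher

Suppose that a polynomial-time learner violates Theorem 2. Then, for all large $k$ and every secret, its regret is at most $\min\{N,\kappa\}/k^c$ with probability greater than $1/2$.

Use only the first $N'=\min\{N,\kappa\}/k^{c-2}$ trials. Given the secret, trials are independent in both experiments. For sufficiently large $c$, Eq. (15) shows that the two joint laws have total variation distance $o(1)$.

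Just before the last query of a complete trial, draw $\widetilde y$ from the learner's predictive density. Set $\widehat\chi_i=\mathrm{sign}(\widetilde y\,y_0)$. In an incomplete trial, set $\widehat\chi_i=0$. Write $\chi^{(i)}$ for the true parity of trial $i$.

Consider real trials first. Let $\gamma_i$ be the true conditional expectation of $\chi^{(i)}\mathrm{sign}(y_*y_0)$ just before the last query, and let it be zero in an incomplete trial. The $\gamma_i$ are independent, identically distributed and bounded by one in magnitude. Lemmas 2 and 3 and the tower property give $\mathbb E\gamma_i\ge c_0/\sqrt k$ for an absolute $c_0>0$.

By Pinsker's inequality, the conditional mean of $\widehat\chi_i\chi^{(i)}$ is at least $\gamma_i-\sqrt{2\,\mathrm{KL}_i}$, where $\mathrm{KL}_i$ is the regret at that query. Cauchy–Schwarz and Chebyshev's inequality give

$$\sum_{i\le N'}\widehat\chi_i\chi^{(i)}\ge\frac{c_0N'}{\sqrt k}-\sqrt{2N'\mathcal R_N}-O_{\mathbb P}(\sqrt{N'}).$$

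We have $N'\ge k^2$, and $\mathcal R_N\le N'/k^2$ with probability greater than $1/2$. The sum is therefore at least $3c_0N'/(4\sqrt k)$ with probability at least $1/2-o(1)$. By the total variation bound, the same holds for simulated trials.

The distinguisher runs the simulation and accepts if

$$Z=\sum_{i\le N'}\widehat\chi_i\widetilde\chi_i\ge\frac{c_0N'}{4\sqrt k}.$$

Each guess $\widehat\chi_i$ is made before its label is used. With LPN labels, it follows that

$$Z=\tfrac12\sum_{i\le N'}\widehat\chi_i\chi^{(i)}+O_{\mathbb P}(\sqrt{N'}),$$

so the acceptance probability is at least $1/2-o(1)$. With uniform labels, $Z$ has mean zero and variance at most $N'$, so the acceptance probability is $o(1)$. The procedure takes polynomial time, contradicting LPN. ∎
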